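\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmax}{argmax}

\title{IVR as Steepest Descent: The Collapse of Sequential Integrated-Variance Designs onto Two Chebyshev Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian optimization solver STREGO explores with the integrated variance reduction (IVR) in place of the predictive variance, in order to escape the attraction of the boundary. We ask where IVR samples in the long run. We answer on the interval $[-1,1]$, for exact evaluations and the radial basis function kernel with a fixed lengthscale $\ell$. Repeated maximization of IVR turns out to be a perturbation of steepest descent on a quadratic, and it inherits the zigzag of that method. For every $\ell$, the design eventually stops visiting a neighborhood of the boundary. Its integrated variance, the quantity that IVR minimizes, becomes exponentially larger than the one obtained by maximizing the predictive variance. For $\ell\ge3$ and every initial design, the points either converge alternately to the two Chebyshev nodes $\pm1/\sqrt2$ or converge to the midpoint. The loss after $n$ evaluations is then a factor $2^{n+o(n)}$ or $4^{n+o(n)}$, respectively.
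\end{abstract}

\section{Introduction}

We study the sequential design
\begin{equation}\label{eq:rule}
x_{n+1}\in\argmax_{x\in\Omega}\ \mathrm{IVR}_n(x),\qquad
\mathrm{IVR}_n(x)=\int_\Omega\big[\sigma^2_{X_n}(r)-\sigma^2_{(X_n,x)}(r)\big]\,d\pi(r).
\end{equation}
Here $X_n=(x_1,\dots,x_n)$ is the current design, $\sigma_X^2$ is the posterior variance of a Gaussian process (GP) observed at the points of $X$, and $\pi$ is a reference probability measure on the domain $\Omega$. Each step makes the integrated variance $I_n=\int\sigma^2_{X_n}d\pi$ as small as one more evaluation allows.

The criterion goes back to Sacks \textit{et~al.}~\cite{sacks}. Diouane \textit{et~al.}~\cite{strego} made it the exploration objective of STREGO, together with a radial basis function (RBF) kernel, because the predictive variance draws too many candidates to the boundary. B{\aa}nkestad \textit{et~al.}~\cite{bankestad} found that IVR does move the next point to an interior shell, and Gorodetsky and Marzouk~\cite{gorodetsky} obtained good small designs with it. Bect \textit{et~al.}~\cite{bect} proved consistency for a class of such one-step look-ahead rules.

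Less favorable behavior has also been reported. Sacks \textit{et~al.}~\cite{sacks} observed that the points of one-step look-ahead designs tend to pile up, and gave a two-point example for the maximum mean squared error. Crary~\cite{crary} studied twin points in nonsequential optimal designs for the RBF kernel. Zhu and Li~\cite{zhu} obtain quasi-uniform IVR designs by imposing a separation constraint. For expected improvement, Yarotsky~\cite{yarotskyEI} constructed an objective function on which the RBF kernel produces a nondense design.

As far as we know, no earlier work identifies the limit points of~\eqref{eq:rule} for this kernel or quantifies the cost of piling up. This leaves a basic question. If IVR keeps away from the boundary, where does it go, and does it reduce the integrated variance faster than the criterion it replaces?

We answer for $\Omega=[-1,1]$, exact evaluations and a fixed lengthscale $\ell$, in three steps. First, we show that the normalized posterior variance follows the iteration that Akaike~\cite{akaike} derived for steepest descent, up to a drift of order $1/n$ that we compute. We also give a Lyapunov function for this iteration. Second, for every $\ell$, we prove that the points zigzag around the midpoint, that $\limsup x_n^2\le1/(1+e^{-8/\ell^2})$, and that $I_n$ is exponentially larger than for the predictive variance (Theorem~\ref{th:all}). Third, for $\ell\ge3$, we prove that the set of limit points is $\{-1/\sqrt2,1/\sqrt2\}$ or $\{0\}$, and we find the exact exponential loss (Theorem~\ref{th:main}). These locations do not depend on $\ell$, on the initial design or on $\pi$, which need not be symmetric.

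Section~\ref{sec:prelim} fixes the setting and recalls Akaike's iteration. Section~\ref{sec:sd} relates IVR to this iteration. Section~\ref{sec:conv} proves the two theorems, and Section~\ref{sec:concl} discusses their scope.

\section{Preliminaries: IVR and steepest descent}\label{sec:prelim}

\subsection{IVR}

Let $\Omega=[-1,1]$, and set $\varepsilon=\ell^{-2}$ and $\lambda=8\varepsilon$. For a list $X=(x_1,\dots,x_n)$, let $K(X)$ be the matrix with entries $e^{-\varepsilon(x_i-x_j)^2/2}$ and let $\omega_X(r)=\prod_i(r-x_i)$. For distinct points and a known prior mean,
\[
\sigma_X^2(r)=\det K(X,r)/\det K(X).
\]
By Lemma~\ref{lm:kernel}, this function extends continuously to lists with repetitions, where a repeated point stands for the observation of a derivative. We use this extension, so the maximum in~\eqref{eq:rule} is attained. No run is lost in this way: if one assigns zero IVR to evaluated points, any maximizer also maximizes the continuous extension.

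\begin{definition}
An \emph{IVR sequence} consists of $N_0$ arbitrary points of $\Omega$, followed by points that satisfy~\eqref{eq:rule}. A \emph{variance sequence} consists of finitely many distinct points, followed by points $x_{n+1}\in\argmax_\Omega\sigma^2_{X_n}$. Their integrated variances are denoted by $I_n$ and $I_n^{\mathrm{var}}$.
\end{definition}

The next assumption is in force throughout. It holds for the uniform measure and for every Beta distribution on $\Omega$.

\begin{assumption}\label{ass:pi}
There exist $c_0,\beta>0$ such that $\pi(J)\ge c_0|J|^\beta$ for every interval $J\subseteq\Omega$.
\end{assumption}

We write $\omega_n=\omega_{X_n}$. Unless stated otherwise, the positive constants $c,C,n_0$ and those implied by $O(\cdot)$ depend only on $\pi$, $N_0$ and a lower bound $\ell_0$ for $\ell$.

By Markov's inequality, the modulus of a polynomial $P$ of degree $n\ge1$ is at least $\frac12\max_J|P|$ on a subinterval of $J$ of length $|J|/(4n^2)$. Together with Chebyshev's lower bound, this gives, for monic $P$,
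\begin{equation}\label{eq:markov}
\int_JP^2d\pi\ \ge\ c_J\,n^{-2\beta}\max_JP^2\ \ge\ c_J\,n^{-2\beta}(|J|/4)^{2n},
\end{equation}
where $c_J>0$ also depends on $|J|$. For fixed $N$, the measure $\omega_N^2\pi$ satisfies Assumption~\ref{ass:pi} with exponent $\beta+2N$, uniformly in the $N$ points. Hence~\eqref{eq:markov} applies to this measure as well.

\subsection{Steepest descent}

Let $p$ be a probability measure on $\Omega$ with mean $\xi=\xi(p)$ and variance $V=V(p)>0$. Akaike's map is
\[
Tp(dr)=\frac{(r-\xi)^2}{V}\,p(dr).
\]
When steepest descent with exact line search is applied to a strictly convex quadratic, the normalized spectral measure of the gradient evolves by $T$, once the spectrum is rescaled to $\Omega$~\cite{akaike}. The variance is nondecreasing along the iteration. If the support of $p$ contains $\pm1$, the iterates approach a two-cycle of measures on $\{-1,1\}$, with means $\pm\xi_\infty$ that depend on $p$. Among measures on $\Omega$, such a cycle is stable if $\xi_\infty^2<1/2$ and unstable if $\xi_\infty^2>1/2$; see Pronzato \textit{et~al.}~\cite[Theorems~4 and~5]{pwz}. Our proofs do not use these theorems, but they explain the nodes $\pm1/\sqrt2$. The drift of IVR widens the zigzag until it reaches the limit of stability.

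\section{IVR as a perturbed steepest descent}\label{sec:sd}

\subsection{The posterior variance}

The link between the RBF kernel and polynomials is classical when $\ell\to\infty$~\cite{driscoll}, and Yarotsky~\cite{yarotskyRBF} exploited it for fixed $\ell$ through the Harish-Chandra--Itzykson--Zuber integral. We need an expansion with error $O(n^{-2})$, which we obtain from the Schur series of that integral.

\begin{lemma}\label{lm:kernel}
The function $(X,r)\mapsto\sigma_X^2(r)$ extends continuously to $\Omega^n\times\Omega$, and
\begin{align}
c\,\frac{\varepsilon^n}{n!}\,\omega_X(r)^2&\le\sigma_X^2(r)\le C\,\frac{\varepsilon^n}{n!}\,\omega_X(r)^2,\label{eq:size}\\
\sigma^2_{(X,x)}(r)&=\frac{\varepsilon}{n+1}\,(r-x)^2\,\Gamma_X(x,r)\,\sigma_X^2(r).\label{eq:update}
\end{align}
The function $\Gamma_X$ is positive. If $m$ is the mean of the points of $X$, then, uniformly in $X$,
\begin{equation}\label{eq:gamma}
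\Gamma_X(x,r)=1+\frac{2\varepsilon}{n}(x-m)(r-m)+O(n^{-2})\quad\text{in }C^2(\Omega^2).
\end{equation}
\end{lemma}

\begin{proof}
Consider a list $X$ of $N$ complex points of modulus at most $2$, with mean $m$ and Vandermonde determinant $\Delta(X)$. Set $P_j=\sum_i(x_i-m)^j$ and $z_i=(\varepsilon/N)^{1/2}(x_i-m)$. Expanding $e^{\varepsilon(x_i-m)(x_j-m)}$ and applying the Cauchy--Binet formula, one gets
\[
\det K(X)=\frac{\varepsilon^{N(N-1)/2}}{\prod_{j<N}j!}\,\Delta(X)^2R(X),\qquad
R=e^{-\varepsilon P_2}S,\qquad S=\sum_\kappa w_\kappa\,s_\kappa(z)^2 .
\]
The sum is over partitions $\kappa$ with at most $N$ rows, $s_\kappa$ is the Schur polynomial and $w_\kappa=\prod_{(i,j)\in\kappa}(1+(j-i)/N)^{-1}$. We claim that
\begin{equation}\label{eq:S}
S=\exp\Big(\frac{\varepsilon^2P_2^2}{2N^2}+\frac{\varepsilon^3P_3^2}{3N^3}\Big)\big(1+O(N^{-2})\big).
\end{equation}

Let $c(\kappa)=\sum_{(i,j)\in\kappa}(j-i)$. Then
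\begin{equation}\label{eq:w}
|w_\kappa-1+c(\kappa)/N|\le C^{|\kappa|}N^{-2}.
\end{equation}
For $|\kappa|^2\le N/2$, this is Taylor's formula. For $|\kappa|^2>N/2$, it follows from $0<w_\kappa\le e^{|\kappa|}$, which holds because a column of length $q\le N$ contributes at most $N^q(N-q)!/N!\le e^q$.

The power sums $\alpha_j=\sum_iz_i^j$ satisfy $\alpha_1=0$ and $|\alpha_j|\le N(C/N)^{j/2}$. For fixed $t>0$ and large $N$, Cauchy's identity~\cite[Section~I.4]{macdonald} gives
\[
\sum_\kappa s_\kappa(z)^2=\exp\sum_{j\ge2}\frac{\alpha_j^2}{j},\qquad
\sum_\kappa t^{|\kappa|}|s_\kappa(z)|^2=\exp\sum_{j\ge2}\frac{t^j|\alpha_j|^2}{j}=O(1).
\]
The error in~\eqref{eq:w} therefore contributes $O(N^{-2})$ to $S$. Next, as a polynomial in the power sums, $s_\kappa$ is an eigenfunction, with eigenvalue $c(\kappa)$, of the cut-and-join operator~\cite{goulden}
\[
\tfrac12\sum_{i,j\ge1}\big((i+j)\alpha_i\alpha_j\,\partial_{\alpha_{i+j}}+ij\,\alpha_{i+j}\,\partial_{\alpha_i}\partial_{\alpha_j}\big).
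\]
Applying it to one set of variables in Cauchy's identity yields
\[
\sum_\kappa c(\kappa)s_\kappa(z)^2=\Big(\sum_{i,j\ge2}\alpha_i\alpha_j\alpha_{i+j}\Big)\exp\sum_{j\ge2}\frac{\alpha_j^2}{j}=O(1/N).
\]
Since $\sum_{j\ge4}|\alpha_j|^2=O(N^{-2})$, the claim~\eqref{eq:S} follows.

For $X\in\Omega^n$, the determinant formula gives
\begin{equation}\label{eq:exact}
\sigma_X^2(r)=\frac{\varepsilon^n}{n!}\,\omega_X(r)^2\,\frac{R(X,r)}{R(X)},
\end{equation}
which is continuous. For real points, $1\le S\le C$ and $0\le P_2(X,r)-P_2(X)\le4$. This proves~\eqref{eq:size}. It also proves~\eqref{eq:update}, with
\[
\log\Gamma_X(x,r)=\log R(X,x,r)-\log R(X,x)-\log R(X,r)+\log R(X).
\]
The contribution of $-\varepsilon P_2$ to this second difference is
\[
\varepsilon\Big[\frac{(x+r-2m)^2}{n+2}-\frac{(x-m)^2+(r-m)^2}{n+1}\Big]=\frac{2\varepsilon}{n}(x-m)(r-m)+O(n^{-2}).
\]
The quantities $P_2/N$ and $P_3/N$ are polynomials in the empirical moments, whose first differences are $O(1/n)$ and whose second differences are $O(n^{-2})$. By~\eqref{eq:S}, the contribution of $\log S$ is thus $O(n^{-2})$. These bounds hold for complex $|x|,|r|\le2$, so Cauchy's estimates give~\eqref{eq:gamma}.
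\end{proof}

By~\eqref{eq:markov} and~\eqref{eq:size}, the integrated variance of any $n$-point design is at least $(1/4+o(1))^n\varepsilon^n/n!$. The predictive variance attains this bound, by the standard argument for pseudo-Leja sequences~\cite{leja}.

\begin{corollary}\label{cor:var}
Every variance sequence satisfies $(n!\,\varepsilon^{-n}I_n^{\mathrm{var}})^{1/n}\to1/4$.
\end{corollary}

\begin{proof}
Let $u_k=\log(2^k\max_\Omega|\omega_k|)\ge0$. By~\eqref{eq:size}, $|\omega_k(x_{k+1})|\ge c\max_\Omega|\omega_k|$ after the initial design. Since $\Omega$ has transfinite diameter $1/2$,
\[
\prod_{k<n}|\omega_k(x_{k+1})|=|\Delta(X_n)|\le2^{-n^2/2+o(n^2)}.
\]
Hence $\sum_{k<n}u_k=o(n^2)$. As $u_k\ge u_n-(n-k)\log4$, it follows that $u_n=o(n)$. We conclude by~\eqref{eq:markov} and~\eqref{eq:size}.
\end{proof}

\subsection{A Lyapunov function for steepest descent}

For a probability measure $p$ on $\Omega$ with $V>0$, define
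\[
y=1-V,\qquad Q=\int(1-r^2)\,dp=y-\xi^2 .
\]
Thus $Q\ge0$ vanishes exactly when $p$ is carried by $\{-1,1\}$, and $y$ is then the squared amplitude of the zigzag. Single and double primes refer to $Tp$ and $T^2p$. Set
\[
D=V'-V,\qquad H=Q+Q'+h(y),\qquad h(y)=-2y-\log(1-y).
\]
The function $h$ vanishes at $0$, decreases on $[0,1/2]$ and increases on $[1/2,1)$. Part~(i) of the next lemma is classical~\cite{akaike,pwz}. We have not found part~(ii) in the literature.

\begin{lemma}\label{lm:lyap}
\emph{(i)} $VD$ is the minimum of $\int q^2dp$ over monic quadratics $q$. In particular, $D\ge0$.

\emph{(ii)} $H(Tp)\le H(p)$.

\emph{(iii)} $Q'\le4Q/V$ and $|\xi+\xi'|\le2Q/V$.
\end{lemma}

\begin{proof}
Let $q=(r-\xi)(r-\xi')-V$. By the definitions of $V$ and $\xi'$, this polynomial is orthogonal in $L^2(p)$ to $1$ and to $r-\xi$, so it is the minimizer. Since $\int(q+V)^2dp=VV'$, one has $\int q^2dp=VD$. This proves~(i).

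By orthogonality, the integral of $q$ against any monic quadratic equals $VD$. In particular, $VD=\int(r-\xi)\,rq\,dp$, and the Cauchy--Schwarz inequality gives $\int r^2q^2dp\ge VD^2$. Since $T^2p=(q+V)^2p/(VV')$,
\[
VV'Q''=\int(1-r^2)(q+V)^2dp=V^2Q-2V^2D+VD-\int r^2q^2dp .
\]
With $\bar V=(V+V')/2$, this yields $V'Q''\le VQ+D(1-2\bar V)$. Using $V\le\bar V\le V'$ and then the convexity of $v\mapsto1/v$, one obtains
\[
Q''-Q\le D/\bar V-2D\le\log(V'/V)-2D=h(y)-h(y'),
\]
which is~(ii). Part~(iii) follows from the identities $VQ'=\int(1-r^2)(r-\xi)^2dp$ and $V(\xi+\xi')=\int(1-r^2)(\xi-r)\,dp$.
\end{proof}

\subsection{The IVR iteration}

Given an IVR sequence, let $p_n=\sigma^2_{X_n}\pi/I_n$. We denote by $\xi_n,V_n,y_n,Q_n,D_n,H_n$ the quantities above evaluated at $p_n$. We also write $M_n$ for the third central moment of $p_n$, $m_n$ for the mean of $X_n$, and $\Gamma_n=\Gamma_{X_n}$. The next lemma shows that IVR samples close to the \emph{mean} of the remaining variance.

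\begin{lemma}\label{lm:step}
For $n\ge n_0$, one has $V_n\ge c$ and
\begin{align}
x_{n+1}&=\xi_n+\frac{\varepsilon}{n}\big(V_n(\xi_n-m_n)-M_n\big)+O(V_n/n^2),\label{eq:point}\\
\log\int\omega_n^2\,d\pi&=\sum_{k=n_0}^{n-1}\log V_k+O(\log n).\label{eq:product}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:update}, $x_{n+1}$ minimizes $\Psi(x)=\int(r-x)^2\Gamma_n(x,r)\,dp_n(r)$, and
\begin{equation}\label{eq:pn}
p_{n+1}(dr)=\frac{(r-x_{n+1})^2\,\Gamma_n(x_{n+1},r)}{\Psi(x_{n+1})}\,p_n(dr),\qquad
\frac{I_{n+1}}{I_n}=\frac{\varepsilon\,\Psi(x_{n+1})}{n+1}.
\end{equation}
By~\eqref{eq:gamma}, $\Psi''=2+O(1/n)$ on $\Omega$ and
\begin{align*}
\Psi'(\xi_n)&=\int\Big[(r-\xi_n)^2\partial_x\Gamma_n(\xi_n,r)-2(r-\xi_n)\big(\Gamma_n(\xi_n,r)-\Gamma_n(\xi_n,\xi_n)\big)\Big]dp_n\\
&=\frac{2\varepsilon}{n}\big(M_n-V_n(\xi_n-m_n)\big)+O(V_n/n^2).
\end{align*}
Since $|M_n|\le2V_n$ and $1-|\xi_n|\ge V_n/2$, the minimizer is unique and interior for large $n$, and it satisfies~\eqref{eq:point}. In particular, $x_{n+1}=\xi_n+O(V_n/n)$ and $\Psi(x_{n+1})=V_n(1+O(1/n))$. With~\eqref{eq:size} and~\eqref{eq:pn}, this gives~\eqref{eq:product} for any fixed large $n_0$.

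By~\eqref{eq:pn} and the Cauchy--Schwarz inequality,
\[
V_{n+1}\Psi(x_{n+1})\ge(1-C/n)\Big(\int(r-\xi_{n+1})(r-x_{n+1})\,dp_n\Big)^2=V_n^2\big(1+O(1/n)\big).
\]
Hence $V_k\le V_n(n/k)^C$ for $n_0\le k\le n$, and the sum in~\eqref{eq:product} is at most $(n-n_0)\log V_n+Cn$. By~\eqref{eq:markov}, it is at least $-Cn$. Thus $V_n\ge c$ for $n\ge2n_0$, and we replace $n_0$ by $2n_0$.
\end{proof}

We now show that, at most iterations, almost all the remaining variance lies next to the endpoints.

\begin{lemma}\label{lm:Q}
One has $\sum_{k=n_0}^nQ_k=O(\log n)$. Consequently, $e_k=Q_k/k+k^{-2}$ satisfies $\sum_{k\ge n}e_k=O(n^{-1}\log n)$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:markov} to $P=\omega_n/\omega_{n_0}$ and the measure $\omega_{n_0}^2\pi$. By~\eqref{eq:product},
\[
\prod_{k=n_0}^{n-1}(1-x_{k+1}^2)=|P(1)P(-1)|\le n^C\prod_{k=n_0}^{n-1}V_k .
\]
By~\eqref{eq:point}, $(1-x_{k+1}^2)/V_k=1+Q_k/V_k+O(1/k)\ge1+Q_k-C/k$. Taking logarithms proves the first claim, because $0\le Q_k\le1$. The second follows by summing over dyadic blocks.
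\end{proof}

The corrections of order $1/n$ are not summable. The next lemma gives their net effect, in which $m_n$ cancels.

\begin{lemma}\label{lm:drift}
For $n\ge n_0$,
\begin{gather}
y_{n+1}=y_n-D_n+\frac{\lambda}{n}\,y_n(1-y_n)+O(e_n),\label{eq:y}\\
H_{n+1}\le H_n+\frac{\lambda}{n}\,y_n(2y_n-1)+O(e_n),\label{eq:H}\\
x_{n+1}^2=y_n-Q_n+O(1/n),\qquad |x_{n+1}+x_{n+2}|=O(Q_n+1/n).\label{eq:zigzag}
\end{gather}
\end{lemma}

\begin{proof}
Let $p$ have variance $V\ge c$ and third central moment $M$, and let $m\in\Omega$. For small $\theta$, let $T_\theta p$ be the probability measure proportional to
\[
(r-x_\theta)^2\big(1+2\theta(\xi-m)(r-m)\big)p(dr),\qquad x_\theta=\xi+\theta\big(V(\xi-m)-M\big).
\]
Then $T_0=T$. By \eqref{eq:gamma}, \eqref{eq:point} and~\eqref{eq:pn}, $p_{n+1}=T_{\varepsilon/n}\,p_n+O(n^{-2})$ in total variation, with $m=m_n$. Together with~\eqref{eq:point} and Lemma~\ref{lm:lyap}(iii), this proves~\eqref{eq:zigzag}.

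Let $\Phi$ be either $y$ or $H$. The value $\Phi(T_\theta p)$ is a smooth function of $\theta$, $m$ and the first six moments of $p$, which range over a compact convex set. Hence
\[
\Phi(p_{n+1})=\Phi(Tp_n)+\frac{\varepsilon}{n}\,\dot\Phi(p_n)+O(n^{-2}),
\]
where $\dot\Phi(p)=\partial_\theta\Phi(T_\theta p)|_{\theta=0}$ is Lipschitz in these moments. Let $\bar p$ be the measure on $\{-1,1\}$ with mean $\xi=\xi_n$. Its moments differ from those of $p_n$ by $O(Q_n)$, so it suffices to compute $\dot\Phi(\bar p)$.

For $\bar p$, one has $V=1-\xi^2$ and $M=-2\xi V$, so $x_\theta=\xi+\theta V(3\xi-m)$. The logarithm of the ratio of the masses of $T_\theta\bar p$ at $1$ and $-1$ is
\[
L(\theta)=\log\frac{1+\xi}{1-\xi}+2\log\frac{1-x_\theta}{1+x_\theta}+\log\frac{1+2\theta(\xi-m)(1-m)}{1-2\theta(\xi-m)(1+m)} .
\]
Thus $L'(0)=-4(3\xi-m)+4(\xi-m)=-8\xi$. Since $y(T_\theta\bar p)=\tanh^2(L(\theta)/2)$ and $\tanh(L(0)/2)=-\xi$, one gets $\dot y(\bar p)=8\xi^2(1-\xi^2)$. For measures on $\{-1,1\}$, $H=h(y)$, so $\dot H(\bar p)=8\xi^2(2\xi^2-1)$. We conclude with $\xi_n^2=y_n-Q_n$ and Lemma~\ref{lm:lyap}(ii).
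\end{proof}

\section{Convergence analysis}\label{sec:conv}

Two effects compete in~\eqref{eq:y}: the drift widens the zigzag and the term $D_n$ narrows it. We study their balance after rescaling time.

\subsection{Arbitrary lengthscales}

Let $n_j\to\infty$. To obtain uniform bounds, we allow the IVR sequence to depend on $j$, with lengthscales $\ell_j\ge\ell_0$ such that $8/\ell_j^2\to\lambda\ge0$. Summing~\eqref{eq:y} shows that the measures $\sum_kD_k\delta_{k/n_j}$ have bounded mass, and the functions $t\mapsto y_{\lfloor tn_j\rfloor}$ bounded variation, on each compact subset of $(0,\infty)$. By Helly's theorem and Lemma~\ref{lm:Q}, along a subsequence they converge, vaguely and almost everywhere, to a measure $\nu\ge0$ and a right-continuous function $Y\colon(0,\infty)\to[0,1-c]$ such that
\begin{equation}\label{eq:Y}
dY=\lambda Y(1-Y)\,\frac{dt}{t}-d\nu .
\end{equation}
We call $(Y,\nu)$ a \emph{scaling limit}. Since $y_{k+1}\le y_k+C/k$,
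\begin{equation}\label{eq:sandwich}
k_j/n_j\to t\quad\Longrightarrow\quad Y(t)\le\liminf_jy_{k_j}\le\limsup_jy_{k_j}\le Y(t-).
\end{equation}
Where $Y>0$, we set
\[
G=\log\frac{Y}{1-Y},\qquad W(t)=\int_0^tG(s)\,ds .
\]

\begin{lemma}\label{lm:limit}
Every scaling limit satisfies $h(Y(t))\le h(Y(t-))$ for all $t>0$. If $Y(t-)>0$, then $W(t)$ is finite, $W(t)\le0$ and $G(t-)\le\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:lyap}(iii), $H_k=h(y_k)+O(Q_k)$. By Lemma~\ref{lm:Q}, for each continuity point $s$ of $Y$ there are therefore indices with $k_j/n_j\to s$ and $H_{k_j}\to h(Y(s))$. Since $H_{k+1}\le H_k+C/k$, it follows that $h(Y(u))\le h(Y(s))+C\log(u/s)$ for continuity points $s<t<u$. Letting $s,u\to t$ proves the first claim.

Assume that $Y(t-)>0$. By~\eqref{eq:Y}, $Y$ is positive on $(0,t)$ and
\begin{equation}\label{eq:back}
G(s)\ge G(t-)-\lambda\log(t/s),\qquad 0<s<t .
\end{equation}
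In particular, $W(t)$ is finite. Let $N_j=\lfloor tn_j\rfloor$. By~\eqref{eq:product},
\begin{equation}\label{eq:norm}
\frac1{n_j}\log\int\omega_{N_j}^2d\pi\to\int_0^t\log(1-Y)\,ds .
\end{equation}
We bound the left-hand side from below by integrating near the midpoint. Fix a small $\delta>0$ and let $\rho=\delta\inf_{[\delta,t)}\sqrt Y$. Call an index $k<N_j$ good if $k\ge\delta n_j$ and $|x_{k+1}|\ge(1-\delta)\sqrt{Y(k/n_j)}$. By \eqref{eq:zigzag}, \eqref{eq:sandwich} and Lemma~\ref{lm:Q}, the number of other indices is $(\delta+o(1))n_j$. For good $k$ and $|r|\le\rho$, one has $|r-x_{k+1}|\ge(1-2\delta)\sqrt{Y(k/n_j)}$. Applying~\eqref{eq:markov} on $[-\rho,\rho]$ to the product of the other factors, we obtain
\[
\int_0^t\log(1-Y)\,ds\ \ge\ \int_\delta^t\log Y\,ds+2t\log(1-2\delta)+2\delta\log(\rho/2).
\]
By~\eqref{eq:back}, $\delta\log\rho\to0$ as $\delta\to0$. Hence $W(t)\le0$. Integrating~\eqref{eq:back} then gives $t\,(G(t-)-\lambda)\le0$.
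\end{proof}

Taking $t=1$ in Lemma~\ref{lm:limit} and~\eqref{eq:sandwich} shows that
\begin{equation}\label{eq:upper}
y_n\le\frac1{1+e^{-\lambda}}+o(1),
\end{equation}
uniformly over the IVR sequences with $\ell\ge\ell_0$. We can now state the first main result.

\begin{theorem}\label{th:all}
Let Assumption~\ref{ass:pi} hold and let $\ell>0$. For every IVR sequence $(x_n)$ and every variance sequence,
\[
\sum_{k\le n}|x_k+x_{k+1}|=O(\log n),\qquad
\limsup_{n\to\infty}x_n^2\le\frac1{1+e^{-8/\ell^2}},\qquad
\liminf_{n\to\infty}\Big(\frac{I_n}{I_n^{\mathrm{var}}}\Big)^{1/n}>1 .
\]
In particular, no IVR sequence is dense in $\Omega$.
\end{theorem}

\begin{proof}
The first two claims follow from \eqref{eq:zigzag}, Lemma~\ref{lm:Q} and~\eqref{eq:upper}. For the third, choose $\rho\in(0,1)$ and $N$ such that $|x_k|\le\rho$ for $k>N$, and let $P=\omega_n/\omega_N$. For $r\in[\rho,1]$ and $k>N$, one has $0\le(r-x_k)/(1-x_k)\le(1+r)/2$. Hence $|P(r)|\le((1+r)/2)^{n-N}\max_\Omega|P|$ on $[\rho,1]$. The arcsine distribution $\mu$ on $\Omega$ satisfies $\int\log|r-x|\,d\mu(r)=-\log2$ for all $x\in\Omega$. Therefore
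\[
-(n-N)\log2=\int\log|P|\,d\mu\le\log\max_\Omega|P|-(n-N)\eta,
\]
where $\eta=\int_\rho^1\log\frac2{1+r}\,d\mu>0$. By~\eqref{eq:markov} for the measure $\omega_N^2\pi$, $\liminf(\int\omega_n^2d\pi)^{1/n}\ge e^{2\eta}/4$. We conclude by~\eqref{eq:size} and Corollary~\ref{cor:var}.
\end{proof}

\subsection{Long lengthscales}

From now on, $\ell\ge\ell_0=3$, so that $0<\lambda\le8/9$. Let $b=1/(1+e^{-8/9})=0.7086\ldots$ Since $e^{8/9}=2.4324\ldots<2e-3=2.4365\ldots$, one has
\[
h(b)-h(b-\tfrac12)=\log\frac{3+e^{8/9}}2-1<0 .
\]
Hence $h(b)<0$, and the solution $a\in(0,1/2)$ of $h(a)=h(b)$ satisfies
\begin{equation}\label{eq:ab}
a>b-\tfrac12>\tfrac15 .
\end{equation}

\begin{lemma}\label{lm:trap}
For every $\eta>0$, there exist $n_\eta$ and $C_\eta$, independent of $\ell\ge3$ and of the IVR sequence, such that $Z_n=\max\{H_n,\,h(b)+\eta\}$ satisfies
\begin{equation}\label{eq:trap}
Z_k\le Z_n+C_\eta\,n^{-1}\log n,\qquad k\ge n\ge n_\eta .
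\end{equation}
Moreover, either $y_n\to0$ or $a\le\liminf y_n\le\limsup y_n\le b$.
\end{lemma}

\begin{proof}
Let $n$ be large. We distinguish three cases in~\eqref{eq:H}.
\begin{itemize}
\item If $H_n\le h(b)+\eta/2$, then $H_{n+1}\le h(b)+\eta$.
\item If $y_n\le1/2$, then $H_{n+1}\le H_n+Ce_n$.
\item Otherwise, \eqref{eq:upper} gives $h(y_n)\le h(b)+\eta/4\le H_n-\eta/4$. Hence $Q_n\ge c\eta$, and the drift term is at most $C_\eta e_n$.
\end{itemize}
In all cases, $Z_{n+1}\le Z_n+C_\eta e_n$. By Lemma~\ref{lm:Q}, this proves~\eqref{eq:trap} and shows that $Z_n$ converges.

If $\limsup H_n\le h(b)$, the second alternative follows from $h(y_n)\le H_n$. Otherwise, taking $\eta$ small shows that $H_n$ converges to some $H_\infty>h(b)$. Every scaling limit of the sequence then satisfies $Y\le b$ and, at its continuity points, $h(Y)=H_\infty$. This equation has only one solution $y_\infty$ in $[0,b]$, and $y_\infty<a$. By~\eqref{eq:sandwich}, $y_n\to y_\infty$. If $y_\infty>0$, then~\eqref{eq:H} gives $H_n\to-\infty$, which is impossible.
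\end{proof}

In the second alternative, the zigzag can narrow only when the variance near the midpoint is no longer exponentially small compared with the total. The next lemma makes this precise.

\begin{lemma}\label{lm:support}
Fix an IVR sequence such that $y_n\not\to0$. For each of its scaling limits, $\nu(\{W<0\})=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:trap}, $a\le Y\le b$. Let $J_+=[0.9,1]$, $J_-=-J_+$ and $J_0=(-0.9,0.9)$. Let $\zeta_n^\pm$ and $v_n^\pm$ be the mean and variance of $p_n$ conditioned on $J_\pm$. Lemma~\ref{lm:lyap}(i), with $q=(r-\zeta_n^+)(r-\zeta_n^-)$, gives
\begin{equation}\label{eq:D}
D_n\le C\big(v_n^++v_n^-+p_n(J_0)\big).
\end{equation}

We first bound $v_n^\pm$. Since $\limsup|x_n|\le\sqrt b<0.85$, the weight $\varphi(r)=(r-x_{n+1})^2\Gamma_n(x_{n+1},r)$ satisfies $\varphi'\ge c$ and $0<\varphi\le C$ on $J_+$ for large $n$. By~\eqref{eq:pn}, with moments taken under $p_n$ conditioned on $J_+$,
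\[
\zeta_{n+1}^+-\zeta_n^+=\frac{\operatorname{Cov}(r,\varphi)}{\mathbb E\,\varphi}\ge c\,v_n^+ .
\]
As $\zeta_n^+\le1$, the series $\sum v_n^+$ converges. The same argument applies to $\sum v_n^-$.

We next bound $p_n(J_0)$. Let $r\in J_0$. If $r^2\le2a$, then $|r^2-Y|\le Y$. If $r^2>2a$, then $|r^2-Y|\le\gamma(1-Y)$, where
\[
\gamma=\max\Big\{0.81,\ \frac{b-2a}{1-b}\Big\}<1
\]
by~\eqref{eq:ab}. Let $N_j/n_j\to t>0$. One has
\[
\omega_{N_j}(r)^2\le4\prod_{1\le k<N_j}|(r-x_k)(r-x_{k+1})| .
\]
Each factor is at most $4$. By \eqref{eq:zigzag}, \eqref{eq:sandwich} and Lemma~\ref{lm:Q}, outside a set of $o(n_j)$ indices it equals $|r^2-Y(k/n_j)|+o(1)$, uniformly in $r$. Both $Y$ and $\gamma(1-Y)$ are bounded away from zero, so~\eqref{eq:size} and~\eqref{eq:norm} give
\[
\limsup_j\frac1{n_j}\log p_{N_j}(J_0)\le\max\{W(t),\ t\log\gamma\}.
\]
If $[s,t]\subset\{W<0\}$, then $p_k(J_0)$ is therefore exponentially small in $n_j$, uniformly for $k\in[sn_j,tn_j]$. By~\eqref{eq:D}, the sum of $D_k$ over this range tends to zero. Hence $\nu((s,t))=0$.
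\end{proof}

The scaling limit thus rises freely while $W<0$, and can drop only when $W=0$. The main theorem follows by showing that these oscillations are damped.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:pi} hold and let $\ell\ge3$. Every IVR sequence is of one of the following two types.
\begin{itemize}
\item[\emph{(a)}] The sequence $(-1)^nx_n$ converges to $1/\sqrt2$ or to $-1/\sqrt2$, and $(I_n/I_n^{\mathrm{var}})^{1/n}\to2$.
\item[\emph{(b)}] The sequence $x_n$ converges to $0$, and $(I_n/I_n^{\mathrm{var}})^{1/n}\to4$.
\end{itemize}
\end{theorem}

\begin{proof}
If $V_n\to V_\infty$, then $(I_n/I_n^{\mathrm{var}})^{1/n}\to4V_\infty$ by \eqref{eq:size}, \eqref{eq:product} and Corollary~\ref{cor:var}. With~\eqref{eq:zigzag}, this shows that $y_n\to0$ implies~(b). Assume now that $y_n\not\to0$. Set $g_n=\log(y_n/(1-y_n))$ and
\[
A=\max\{0,\limsup g_n\},\qquad B=\max\{0,-\liminf g_n\}.
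\]
By Lemma~\ref{lm:trap} and~\eqref{eq:ab}, $A$ is finite and $B<\log4$. Every scaling limit of the sequence satisfies $-B\le G\le A$ and $W\le0$. Define
\[
F_1(g)=\int_0^gue^{u/\lambda}du,\qquad F_2(g)=h\Big(\frac1{1+e^{-g}}\Big).
\]
Both functions decrease for $g<0$ and increase for $g>0$. We claim that
\begin{equation}\label{eq:two}
F_1(A)\le F_1(-B)\qquad\text{and}\qquad F_2(-B)\le F_2(A).
\end{equation}

Consider a scaling limit and a connected component $(t_0,t_1)$ of $\{W<0\}$. By~\eqref{eq:Y} and Lemma~\ref{lm:support}, $G(t)-\lambda\log t$ is constant on it. Since $G$ is bounded, $0<t_0<t_1<\infty$, and so $W(t_0)=W(t_1)=0$. Substituting $u=G(t)$ in $\int_{t_0}^{t_1}G\,dt=0$ gives
\begin{equation}\label{eq:excursion}
G(t_0)<0<G(t_1-),\qquad F_1(G(t_1-))=F_1(G(t_0)).
\end{equation}

The first inequality in~\eqref{eq:two} is trivial if $A=0$. Otherwise, take a scaling limit along indices with $g_{n_j}\to A$. By~\eqref{eq:sandwich}, $G(1-)\ge A>0$. Hence $W<0$ just to the left of $1$, and the corresponding component satisfies $G(t_1-)\ge A$. By~\eqref{eq:excursion}, $F_1(A)\le F_1(G(t_0))\le F_1(-B)$.

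The second inequality is trivial if $B=0$. Otherwise, take a scaling limit along indices with $g_{n_j}\to-B$, so that $G(1)\le-B<0$. Hence $W<0$ just to the right of $1$, and the corresponding component satisfies $G(t_0)\le-B$. Since $W\le0=W(t_0)$, one also has $G(t_0-)\ge0$. Lemma~\ref{lm:limit} then gives
\[
F_2(-B)\le F_2(G(t_0))\le F_2(G(t_0-))\le F_2(A).
\]
This proves~\eqref{eq:two}.

With $y=1/(1+e^{-g})$, the ratio $\psi=F_2'/F_1'=y\,e^{-g/\lambda}\tanh(g/2)/g$ is smooth and positive. For $g\ge-\log4$,
\[
(\log\psi)'=1-y-\frac1\lambda+\Big(\frac1{\sinh g}-\frac1g\Big)\le\frac45-\frac98+\frac{\log4}6<0,
\]
because the term in parentheses is negative for $g>0$ and at most $|g|/6$ for $g<0$. Hence $(\psi(g)-\psi(0))F_1'(g)<0$ on $[-B,A]\setminus\{0\}$. If $A+B>0$, integration yields
\[
F_2(A)-F_2(-B)<\psi(0)\big(F_1(A)-F_1(-B)\big),
\]
which contradicts~\eqref{eq:two}. Therefore $A=B=0$, that is, $y_n\to1/2$.

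It remains to show that $Q_n\to0$. By Lemma~\ref{lm:Q}, there are indices $k_n\in[n-\sqrt n,n]$ with $Q_{k_n}\to0$. By~\eqref{eq:H},
\[
Q_n+h(y_n)\le H_n\le H_{k_n}+o(1)=h(1/2)+o(1),
\]
so $Q_n\to0$. Now~\eqref{eq:zigzag} gives $x_n^2\to1/2$ and $x_n+x_{n+1}\to0$. Since $V_n\to1/2$, this is~(a).
\end{proof}

We finally show that both types occur and that type~(a) is stable.

\begin{proposition}\label{prop:types}
\emph{(i)} The set of pairs $(X_{N_0},\ell)$ from which all IVR sequences are of type~\emph{(a)} is open in $\Omega^{N_0}\times[3,\infty)$.

\emph{(ii)} Let $p$ be the probability measure proportional to $\omega_{N_0}^2\pi$. If $H(p)<0$, this set contains $(X_{N_0},\ell)$ for all large $\ell$. For uniform $\pi$, this applies to the design made of the point $1/3$ and the midpoints of $N$ equal cells of $\Omega$, for all large $N$.

\emph{(iii)} If $\pi$ and $X_{N_0}$ are symmetric about $0$ and $N_0$ is large, then $x_n=0$ for all $n>N_0$.
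\end{proposition}

\begin{proof}
One has $H_n\to h(1/2)<0$ for type~(a) and $H_n\to0$ for type~(b). Apply~\eqref{eq:trap} with $\eta=-h(b)/2$. It provides uniform constants $n_1$ and $C$ such that a sequence is of type~(b) if and only if
\begin{equation}\label{eq:closed}
H_n\ge-Cn^{-1}\log n\quad\text{for all }n\ge n_1 .
\end{equation}
By~\eqref{eq:exact}, a termwise limit of IVR sequences with converging lengthscales is an IVR sequence, and~\eqref{eq:closed} passes to the limit. A diagonal extraction thus shows that the pairs admitting a sequence of type~(b) form a closed set. This proves~(i).

For lists of fixed length, $R\to1$ uniformly as $\ell\to\infty$. By \eqref{eq:exact}, \eqref{eq:pn} and induction, $p_n\to T^{n-N_0}p$ for each fixed $n$. By Lemma~\ref{lm:lyap}(ii), the limit of $H_n$ is at most $H(p)<0$. Choosing first $n$ and then $\ell$ large therefore violates~\eqref{eq:closed}.

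For the example, let $P$ be the monic polynomial that vanishes at the $N$ midpoints, and let $U(r)=\frac12\int_{-1}^1\log|r-s|\,ds$. Then $N^{-1}\log|P|\le U+o(1)$ uniformly on $\Omega$, and $N^{-1}\log|P(1)|\to U(1)$. Since $U$ is maximal only at $\pm1$, \eqref{eq:markov} and symmetry show that the normalized measure $P^2\pi$ tends to $(\delta_{-1}+\delta_1)/2$. Hence $p\to(4\delta_{-1}+\delta_1)/5$ and $H(p)\to h(9/25)<0$. This proves~(ii).

For~(iii), the function $\Psi$ in the proof of Lemma~\ref{lm:step} is even. By~\eqref{eq:gamma}, it is strictly convex once $n$ exceeds a constant that does not depend on $N_0$. Its minimizer is thus $0$, and the design remains symmetric.
\end{proof}

\section{Conclusion}\label{sec:concl}

We set out to find where IVR samples and whether it improves on the predictive variance. On an interval, with the RBF kernel and exact evaluations, it does avoid the boundary. It continues to do so when nearly all the remaining variance lies there, because it samples at the mean of that variance. The resulting zigzag makes it exponentially worse than the predictive variance for every lengthscale. For $\ell\ge3$, the design collapses onto two Chebyshev nodes or onto the midpoint. This proves, in a strong form, the pile-up observed in~\cite{sacks}, and it gives a reason for separation constraints such as the one in~\cite{zhu}.

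These theorems concern the exact IVR rule on its own, as $n\to\infty$. They do not contradict the experiments of~\cite{strego}, where the budget is small, the dimension is at least four, the reference set is finite, the lengthscales are refitted and IVR is combined with the posterior mean. A positive nugget also changes the criterion once the posterior variance falls below it.

Three questions remain open. The first is whether type~(b) requires an exceptional initial design, which we expect but have not proved. The second is the shape of the limit set for $\ell<3$, since we do not claim that the constant $3$ is optimal. The third is whether a similar collapse occurs in dimension two or more.

\begin{thebibliography}{99}
\small
\bibitem{akaike} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
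\bibitem{bankestad} M.~B{\aa}nkestad, S.~Jarl, and J.~Sj\"olund. Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561, 2026.
\bibitem{bect} J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25:2883--2919, 2019.
\bibitem{leja} L.~Bia{\l}as-Cie\.z and J.-P.~Calvi. Pseudo Leja sequences. \emph{Ann. Mat. Pura Appl.}, 191:53--75, 2012.
\bibitem{crary} S.~B.~Crary. New research directions in computer experiments: $\varepsilon$-clustered designs. In \emph{JSM Proceedings}, 2012.
\bibitem{strego} Y.~Diouane, I.~El~Hallaoui, M.~Kadri, and A.~Lamghari. STREGO: A scalable implementation of a trust-region framework for noisy Bayesian optimization. arXiv preprint, October 2026.
\bibitem{driscoll} T.~A.~Driscoll and B.~Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.}, 43:413--422, 2002.
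\bibitem{gorodetsky} A.~Gorodetsky and Y.~Marzouk. Mercer kernels and integrated variance experimental design: connections between Gaussian process regression and polynomial approximation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4:796--828, 2016.
\bibitem{goulden} I.~P.~Goulden. A differential operator for symmetric functions and the combinatorics of multiplying transpositions. \emph{Trans. Amer. Math. Soc.}, 344:421--440, 1994.
\bibitem{macdonald} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, 2nd edition, 1995.
\bibitem{pwz} L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. \emph{Math. Program.}, 107:409--438, 2006.
\bibitem{sacks} J.~Sacks, W.~J.~Welch, T.~J.~Mitchell, and H.~P.~Wynn. Design and analysis of computer experiments. \emph{Statist. Sci.}, 4:409--423, 1989.
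\bibitem{yarotskyEI} D.~Yarotsky. Examples of inconsistency in optimization by expected improvement. \emph{J. Global Optim.}, 56:1773--1790, 2013.
\bibitem{yarotskyRBF} D.~Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{J. Approx. Theory}, 166:163--175, 2013.
\bibitem{zhu} H.~Zhu and C.~Li. Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414, 2026.
\end{thebibliography}

\end{document}
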